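# Learning with User-Level Privacy: A Characterization and a Square-Root Occam's Razor

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the statistical tasks that can be solved under user-level differential privacy. For constant $\varepsilon$, and up to logarithmic factors, a task can be solved with $n$ users holding $m$ samples each if and only if it has an item-level private algorithm that uses $nm$ samples and reveals $O(n)$ bits about them. The constructive direction is a black-box reduction valid for every $\varepsilon\le1$. It turns an algorithm with $M$ samples and $I$ bits into one whose leading user cost is $\sqrt{MI/m}/\varepsilon$. Earlier reductions pay $M$ in place of $\sqrt{MI}$. Consequently, for $K$ hypotheses with Rademacher complexity $\sqrt{v/M}$, the leading privacy cost is $\sqrt{v\log K}/(n\sqrt m\varepsilon)$ rather than $\log K/(n\sqrt m\varepsilon)$, and we prove a matching lower bound. We also determine the minimax rate for finding stationary points of smooth non-convex losses in dimension $d$ when $m\ge\mathrm{poly}(d)$. It is $\tilde\Theta(1/\sqrt{nm}+\sqrt d/(n\sqrt m\varepsilon))$, the same as for linear losses. Our algorithms are not computationally efficient.

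## 1 Introduction

Models trained on personal data can reveal that data. Differential privacy (DP) [DMNS06] limits this risk by requiring that the output distribution change little when one record changes. In many applications a person supplies many records, and all of them need protection together. *User-level* DP provides this protection. There are $n$ users with $m$ samples each, and neighboring datasets may differ in all the samples of one user.

Levy et al. [LSA+21] showed that, for mean estimation and stochastic convex optimization, the error due to user-level privacy scales as $1/(n\sqrt m)$. Similar rates are known for other specific tasks [LSY+20, NME22, AL24, Low26]. Ghazi et al. [GKK+23] explained the factor $\sqrt m$ with a general reduction. For constant $\varepsilon$, an item-level private algorithm with $M$ samples yields a user-level private algorithm with about $M/\sqrt m$ users.

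That reduction has no converse, so it does not say which tasks can be solved with given $n$ and $m$. It also passes on every loss of the item-level algorithm. For example, the exponential mechanism applies to any learning problem with $d$ parameters, but its privacy cost is linear in $d$, and it stays linear after the reduction. Rates of order $\sqrt d$ have relied on additional structure, usually convexity.

In this paper we show that the missing parameter is the *information* that an algorithm reveals about its sample. Item-level privacy together with a constant number of bits per user is both necessary and sufficient for user-level privacy. Information is often easy to bound, since an algorithm with $K$ possible outputs reveals at most $\log K$. This lets us obtain optimal user-level rates from item-level algorithms that are far from optimal.

The result also says how to spend a data budget. Once there are $\tilde\Omega(1/\varepsilon)$ users, three quantities govern our guarantee: $nm$ pays for statistical accuracy, $nm\varepsilon$ pays for item-level privacy, and $n^2m\varepsilon^2$ pays for the product of sample size and information.

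### 1.1 Our Contributions and Related Work

**A characterization of user-level privacy (Section 3).** We show that an item-level $\varepsilon_0$-private algorithm with $M$ samples and information $I\ge1$ can be made user-level private with
$$
n=\tilde O\left(\frac1\varepsilon+\frac1\varepsilon\sqrt{\frac{MI}{m}}+\frac{\varepsilon_0M}{m\varepsilon}+\frac Mm\right)
$$
users (Theorem 1). For constant $\varepsilon$ the reduction has a converse, for every task and every $m$ (Theorem 2).

The closest work is [GKK+23], whose bound corresponds to $I\approx M$. When each user could solve the task alone, user-level privacy is tied to replicability [GKM21, BGH+23]. Those reductions need an algorithm that reveals $O(1)$ information in total, whereas we allow $O(n)$. That privacy bounds max-information is known [DFH+15, RRST16]. Our contribution is the other direction.

**A square-root Occam's razor (Section 4).** For any bounded loss over $K$ hypotheses with Rademacher complexity at most $\sqrt{v/M}$, we obtain excess risk
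$$
\tilde O\left(\sqrt{\frac v{nm}}+\frac{\sqrt{v\log K}}{n\sqrt m\varepsilon}+\frac{\log K}{nm\varepsilon}+\frac{\log^2K}{n^2m\varepsilon^2}\right).
$$
The first two terms are optimal (Theorems 4 and 5). The privacy cost in [LSA+21] is $\log^{3/2}K/(n\sqrt m\varepsilon)$, under pure DP. Combining [GKK+23] with the private Occam's razor [MT07, KLN+11] gives a cost linear in $\log K$.

More generally, we convert any non-private robust estimator into a user-level private one (Theorem 3). Composing the robustness-to-privacy reductions of [AUZ23, HKMN23] with a $\sqrt m$ reduction requires tolerating a corrupted fraction of at least $\eta=\log K/(n\sqrt m\varepsilon)$. We require about $\eta^2+\eta/\sqrt m$, on a smaller sample.

**Non-convex optimization (Section 5).** Levy et al. find a point whose empirical gradient mapping has norm $(\sqrt d/(n\sqrt m\varepsilon))^{1/2}$. The best item-level empirical rates we know of are $(\sqrt d/(n\varepsilon))^{2/3}$ [ABG+23] and $d^{2/3}/(n\varepsilon)$ [LUW24]. Even a lossless $\sqrt m$ reduction would only replace $n$ by $n\sqrt m$ in these rates. We prove that for $m\ge d^5$ the minimax *population* rate is $\tilde\Theta(1/\sqrt{nm}+\sqrt d/(n\sqrt m\varepsilon))$, with no assumption on the distribution (Theorems 6 and 7).

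## 2 Preliminaries

**Notation.** Samples lie in a space $\mathcal Z$ and outputs in a set $\Theta$, which is finite except in Section 5. We write $\mathsf A(\theta\mid x)$ for the probability that $\mathsf A$ outputs $\theta$ on input $x$. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides polylogarithmic factors in the sample sizes, $d$, $1/\varepsilon$, $1/\delta$ and $1/\beta$, but never in $K$. Throughout, $\varepsilon,\varepsilon_0\in(0,1]$ and $\beta,\delta\in(0,1/2]$. We ignore questions of measurability.

**Definition 1 (Differential privacy).** An algorithm $\mathsf A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathsf A(S)\in O)\le e^\varepsilon\,\mathbb P(\mathsf A(S')\in O)+\delta$ for all events $O$ and all neighbors $S,S'$. At the *item level*, neighbors differ in one sample. At the *user level*, $S=(S_1,\dots,S_n)\in(\mathcal Z^m)^n$ and neighbors differ in one $S_u$. We write $\varepsilon$-DP for $(\varepsilon,0)$-DP.

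**Distributional assumptions.** Privacy must hold for all datasets. For utility we use the homogeneous setting of [LSA+21], in which all samples are i.i.d. from an unknown $P$.

### 2.1 Statistical tasks

A *task* consists of a family $\mathcal P$ of distributions and a risk function $\mathcal R:\Theta\times\mathcal P\to[0,1]$. We write $\mathcal R(\mathsf A;P)$ for the expected risk of $\mathsf A$ on i.i.d. samples from $P$. The minimax risk $\mathfrak M^{\mathsf{user}}(n,m,\varepsilon,\delta)$ is the infimum of $\sup_{P\in\mathcal P}\mathcal R(\mathsf A;P)$ over user-level $(\varepsilon,\delta)$-DP algorithms. For a loss $\ell$, we write $\mathcal L(\theta;P)=\mathbb E_P\,\ell(\theta;Z)$.

### 2.2 Information

We use a version of approximate max-information [DFH+15], measured in natural units.

**Definition 2.** An algorithm $\mathsf A:\mathcal Z^M\to\Theta$ has *information $(I,\delta_0)$ under $P$* if there is a distribution $\mu$ on $\Theta$ such that
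$$
\mathbb P_{X\sim P^M,\ \theta\sim\mathsf A(X)}\big(\mathsf A(\theta\mid X)>e^I\mu(\theta)\big)\le\delta_0 .
$$

The reference $\mu$ may depend on $P$. Taking $\mu$ uniform shows that every algorithm has information $(\log|\Theta|,0)$.

## 3 A Characterization of User-Level Privacy

In this section we present the reduction and its converse. Algorithm 1 runs the given algorithm on a random subsample. It releases the result only if the result is stable under deletion of users. It combines correlated sampling [Bro97, Hol07], used for user-level privacy in [GKM21], with a deletion-based form of propose-test-release [DL09, KL21, GKK+23].

> **Algorithm 1: From item-level to user-level privacy**
>
> **Input:** $\mathsf A:\mathcal Z^M\to\Theta$, a dataset $S\in(\mathcal Z^m)^n$, and parameters $\varepsilon,\delta,\beta$.
>
> 1. Set $b=\lceil\log(2/\beta)\rceil$ and $k=\lceil(4b/\varepsilon)\log(100b/\delta)\rceil$. Let $\mathcal U$ be the family of subsets of $[n]$ of size $n-2k$.
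> 2. For $U\subseteq[n]$, let $q_U$ be the output law of $\mathsf A$ on $M$ samples drawn at random, without replacement, from the samples of the users in $U$.
> 3. Repeat $b$ times, with fresh randomness:
>    - Draw $(\theta_1,y_1),(\theta_2,y_2),\dots$ i.i.d. and uniform on $\Theta\times[0,1]$. For $U\in\mathcal U$, let $f(U)$ be the first $\theta_j$ with $y_j<q_U(\theta_j)$.
>    - Find a smallest $D\subseteq[n]$ such that $f$ is constant on $\{U\in\mathcal U:U\cap D=\emptyset\}$.
>    - If $|D|+\mathrm{Lap}(b/\varepsilon)\le k/2$, return this constant value.
> 4. Return a fixed element of $\Theta$.

**Theorem 1 (Reduction).** Let $\Gamma=C\log^3(nm/(\beta\delta))$, for a large enough constant $C$. Let $\mathsf A:\mathcal Z^M\to\Theta$ be item-level $(\varepsilon_0,\delta_0)$-DP with $\delta_0\le e^{-\Gamma/\varepsilon}$. Suppose that $I\ge0$ and
$$
n\varepsilon\ge\Gamma,\qquad nm\ge4M,\qquad nm\varepsilon\ge\Gamma\varepsilon_0M,\qquad n^2m\varepsilon^2\ge\Gamma^2M(I+1).\tag{1}
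$$
Then Algorithm 1, denoted $\mathsf A'$, is user-level $(\varepsilon,\delta)$-DP. For every $P$ under which $\mathsf A$ has information $(I,\delta_0)$,
$$
\mathcal R(\mathsf A';P)\le2\,\mathcal R(\mathsf A;P)+\beta .
$$

*Proof sketch.* Let $N=nm$ and $p=M/N$. Fix an output $\theta$, and let $\rho_i$ be the probability that sample $i$ was used, given that the output is $\theta$. Deleting sample $i$ changes the probability of $\theta$ by a relative amount of about $\rho_i-p$.

Item-level privacy gives $|\rho_i-p|\lesssim\varepsilon_0p$. The information bound gives $\sum_i(\rho_i-p)^2\lesssim p(I+1)$, up to a logarithm. This is an instance of the level-one inequality [Tal96, IMR14], and it is much stronger than the first bound when $I\ll\varepsilon_0^2M$.

Since the data are i.i.d., deleting a user amounts to deleting $m$ random samples. The probability of $\theta$ then moves as a martingale, with total relative variance about $mp(I+1)/N=M(I+1)/(n^2m)$. Under (1), all the laws $q_U$ are therefore close at once, so $f$ is usually constant. The full proof is in Appendix A. ∎

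Let $\mathfrak M^{\mathsf{info}}(M,I,\delta_0)$ be the minimax risk over item-level $(1,\delta_0)$-DP algorithms that use $M$ samples and have information $(I,\delta_0)$ under every $P\in\mathcal P$.

**Theorem 2 (Characterization).** For every task and all $n,m$,
$$
\mathfrak M^{\mathsf{info}}(nm,\,2n,\,2n\delta)\le\mathfrak M^{\mathsf{user}}(n,m,1,\delta).
$$
Conversely, if $n'\ge2\Gamma n$ with $\Gamma=C\log^3(n'm/(\beta\delta))$, then
$$
\mathfrak M^{\mathsf{user}}(n',m,1,\delta)\le2\,\mathfrak M^{\mathsf{info}}(nm,\,2n,\,e^{-\Gamma})+\beta .
$$

The two directions agree up to a polylogarithmic factor in the number of users and a quasi-polynomial change in $\delta$.

**Remark 1.** Neither condition suffices alone. Selection among $e^d$ hypotheses to constant accuracy takes $O(d)$ samples at the item level, but it requires $n\sqrt m\gtrsim d$ at the user level (Theorem 5). For the other condition, let $P$ be uniform on an unknown set of about $e^n$ points in a much larger domain, and ask for a point of that set. Returning the first sample reveals information about $n$. But if $nm\ll e^{n/2}$, the samples are distinct with high probability, and a private algorithm returns any one of them with probability barely above $\delta$.

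## 4 A Square-Root Occam's Razor

We now take $|\Theta|\le K$, with $K\ge2$, and use only the trivial bound $I=\log K$. Assume $n\varepsilon\ge\Gamma$ and set
$$
M_\star=\left\lfloor\min\left\{\frac{nm}4,\ \frac{n^2m\varepsilon^2}{\Gamma^2(1+\log K)}\right\}\right\rfloor,\qquad \varepsilon_\star=\min\left\{1,\frac{nm\varepsilon}{\Gamma M_\star}\right\}.
$$
We assume $M_\star\ge1$, since the rates below are otherwise trivial. Then
$$
\frac1{M_\star}=\tilde O\left(\frac1{nm}+\frac{\log K}{n^2m\varepsilon^2}\right),\qquad
\frac1{\varepsilon_\star M_\star}=\tilde O\left(\frac1{nm\varepsilon}+\frac{\log K}{n^2m\varepsilon^2}\right).\tag{2}
$$
These parameters satisfy (1), so Theorem 1 gives the following.

**Corollary 1.** For every item-level $\varepsilon_\star$-DP algorithm $\mathsf A$ with $M_\star$ samples and at most $K$ outputs, there is a user-level $(\varepsilon,\delta)$-DP algorithm $\mathsf A'$ with $\mathcal R(\mathsf A';P)\le2\mathcal R(\mathsf A;P)+\beta$ for all $P$.

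### 4.1 Upper bounds: from non-private estimators to user-level privacy

Let $\mathfrak M^{\mathsf{rob}}(M,\eta)$ be the minimax risk of non-private estimators with $M$ samples, when an adversary who sees the samples and the estimator's randomness may replace $\eta M$ of the samples.

**Theorem 3 (Robustness implies user-level privacy).** For every task with at most $K$ outputs,
$$
\mathfrak M^{\mathsf{user}}(n,m,\varepsilon,\delta)\le2\,\mathfrak M^{\mathsf{rob}}(M_\star,\eta_\star)+3\beta,
\qquad
\eta_\star=\frac{2\log(K/\beta)}{\varepsilon_\star M_\star}=\tilde O\left(\frac{\log K}{nm\varepsilon}+\frac{\log^2K}{n^2m\varepsilon^2}\right).
$$

For a loss $\ell:\Theta\times\mathcal Z\to[0,1]$, let $\mathrm{Rad}_M(P)=\mathbb E\sup_\theta\frac1M\sum_i\sigma_i\ell(\theta;Z_i)$, where the $\sigma_i$ are independent uniform signs.

**Theorem 4 (Bounded losses).** If $n\varepsilon\ge\tilde\Omega(1)$, there is a user-level $(\varepsilon,\delta)$-DP algorithm with the following guarantee. Whenever $\mathrm{Rad}_M(P)\le\sqrt{v/M}$ for all $M$,
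$$
\mathbb E\,\mathcal L(\hat\theta;P)-\min_{\theta\in\Theta}\mathcal L(\theta;P)=\tilde O\left(\sqrt{\frac v{nm}}+\frac{\sqrt{v\log K}}{n\sqrt m\varepsilon}+\frac{\log K}{nm\varepsilon}+\frac{\log^2K}{n^2m\varepsilon^2}\right).
$$

The proofs are in Appendix B. One may always take $v=O(\log K)$. For binary classification, one may take $v$ of the order of the VC dimension.

**Remark 2.** Infinite classes are handled by a cover. Consider two-layer ReLU networks with $d$ weights and a bounded Lipschitz loss. Suppose the inputs and the hidden weight vectors lie in the Euclidean unit ball, and the output weights lie in the $\ell_1$ unit ball. Then $v=O(1)$ and $\log K=\tilde O(d)$. The leading privacy cost of *globally* minimizing this non-convex risk is $\tilde O(\sqrt d/(n\sqrt m\varepsilon))$.

### 4.2 Lower bound: the geometric mean is necessary

**Theorem 5.** Let $1\le v\le d$ and $\delta\le\varepsilon/\sqrt d$. There are a set $\Theta$ with $|\Theta|\le6^d$, a loss with values in $[0,1]$, and a family $\mathcal P$ with $\mathrm{Rad}_M(P)\le\sqrt{v/M}$ for all $M$ and $P\in\mathcal P$, such that every user-level $(\varepsilon,\delta)$-DP algorithm has, for some $P\in\mathcal P$, expected excess risk at least
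$$
c\min\left\{1,\ \sqrt{\frac v{nm}}+\frac{\sqrt{vd}}{n\sqrt m\varepsilon}\right\}.
$$

The proof, in Appendix B.3, uses the standard Gaussian fingerprinting argument [BUV14, KLSU19, LSA+21].

## 5 Non-Convex Optimization with User-Level Privacy

Let $\Theta\subset\mathbb R^d$ be closed and convex, with diameter at most $1$. Assume that each $\ell(\cdot;z)$ has a gradient that is bounded by $1$ and $1$-Lipschitz. As in [LSA+21], we measure stationarity by the gradient mapping
$$
\mathsf G(\theta)=\theta-\Pi_\Theta\big(\theta-\nabla\mathcal L(\theta;P)\big),
$$
where $\Pi_\Theta$ is the Euclidean projection. Note that $\|\mathsf G(\theta)\|\le1$.

**Theorem 6 (Upper bound).** If $n\varepsilon\ge\tilde\Omega(1)$, there is a user-level $(\varepsilon,\delta)$-DP algorithm such that, for every $P$,
$$
\mathbb E\|\mathsf G(\hat\theta)\|=\tilde O\left(\frac1{\sqrt{nm}}+\frac{\sqrt d}{n\sqrt m\varepsilon}+\frac{d^2}{nm\varepsilon}+\frac{d^3}{n^2m\varepsilon^2}\right).
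$$

**Theorem 7 (Lower bound).** Let $\delta\le\varepsilon/\sqrt d$. There is a linear loss on a ball, satisfying the assumptions above, for which every user-level $(\varepsilon,\delta)$-DP algorithm has, for some $P$,
$$
\mathbb E\|\mathsf G(\hat\theta)\|\ge c\min\left\{1,\ \frac1{\sqrt{nm}}+\frac{\sqrt d}{n\sqrt m\varepsilon}\right\}.
$$

The bounds match when $m\ge d^3$ and $n\sqrt m\varepsilon\ge d^{5/2}$, and in particular when $m\ge d^5$.

Private gradient methods pay for every iteration in their leading term. In Corollary 1, the leading privacy term depends only on the size of the *final output*. The iterations have to be private only at the item level, so their cost falls into lower-order terms. It remains to find an item-level algorithm with the right statistical term.

**Proposition 1.** There is an item-level $\varepsilon_0$-DP algorithm with $M$ samples and outputs in a fixed set of size $\exp(O(d\log(2M)))$ such that, for every $P$,
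$$
\mathbb E\|\mathsf G(\hat\theta)\|=\tilde O\left(\frac1{\sqrt M}+\frac{d^2}{\varepsilon_0M}\right).
$$

Theorem 6 follows from Proposition 1, Corollary 1 and (2), with $\log K=O(d\log(2nm))$ and $\beta=1/(2nm)$.

*Proof sketch of Proposition 1.* Uniform convergence of gradients would give error $\sqrt{d/M}$, which is too large. We start from an approximate global minimizer, as in [LUW24]. Within distance $1/\sqrt d$ of a point with known gradient, empirical gradient *differences* are accurate to $\tilde O(1/\sqrt M)$. A trust-region method with this radius reaches a stationary point in $\tilde O(d)$ steps. We thus need only $\tilde O(d^2)$ adaptively chosen scalar means. We estimate them with a sequence of holdout sets, each of which corrects the previous one. Details are in Appendix C. ∎

## Discussion

Our characterization replaces the user-level constraint by two conditions that do not refer to the grouping of samples. It has three main limitations. Algorithm 1 needs exact output probabilities and enumerates subsets of users, so our results concern sample complexity only. The analysis uses exchangeability of all the samples and does not cover substantially heterogeneous users. The two-sided statement is proved for constant $\varepsilon$.

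For non-convex losses our bounds match only when $m$ is at least polynomial in $d$, and we have not optimized the polynomial. We do not settle the case $m=1$.

## Appendix A: Proofs for Section 3

In A.1 and A.2, $\mathsf B:\mathcal Z^M\to\Theta$ is item-level $(\varepsilon_0,\delta_0)$-DP with $1/M\le\varepsilon_0\le1$. It has information $(I,\delta_0)$ under $P$ with reference $\mu$. It also satisfies $\mathsf B(\theta\mid x)\ge\kappa\mu(\theta)$ for all $\theta,x$, where $\kappa\in(0,1)$. Put $J=I+\log(1/\kappa)$, and let $X\sim P^N$.

For $R\subseteq[N]$ with $|R|\ge2M$, let $T$ be a uniform ordered $M$-tuple of distinct indices from $R$. Define
$$
\bar q_R(\theta)=\mathbb E_T\,\mathsf B(\theta\mid X_T),\qquad p=M/|R|.
$$
When $\bar q_R(\theta)>0$, let $\nu$ be the law of $T$ given $X$ and the output $\theta$, and let $\rho_i=\nu(i\in T)$. Then $\sum_{i\in R}\rho_i=M$, and Bayes' rule gives
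$$
\bar q_{R\setminus\{i\}}(\theta)=\bar q_R(\theta)\,\frac{1-\rho_i}{1-p}.\tag{3}
$$
Call $\theta$ *regular for $R$* if
$$
\max_{i\in R}|\rho_i-p|\le7\varepsilon_0p\qquad\text{and}\qquad\sum_{i\in R}(\rho_i-p)^2\le9p(J+2).
$$

### A.1 The influence of one sample

**Lemma 1.** $\mathbb E\sum_\theta\bar q_R(\theta)\,\mathbf 1\{\theta\text{ is not regular for }R\}\le4N^2\delta_0$.

*Proof.* Fix $X$ and $i\in R$. The output law given $i\in T$ is $Q_i(\theta)=\bar q_R(\theta)\rho_i/p$. To sample $T$ given $i\in T$, draw $T$ and, if it misses $i$, replace a random entry by $i$. This changes at most one sample. Hence $Q_i$ and $\bar q_R$ satisfy the $(\varepsilon_0,\delta_0)$ inequality in both directions.

Applying it to the set $\{Q_i>e^{2\varepsilon_0}\bar q_R\}$ shows that this set has $\bar q_R$-mass at most $\delta_0/\varepsilon_0$. Likewise, the set $\{Q_i<e^{-2\varepsilon_0}\bar q_R\}$ has $\bar q_R$-mass at most $2\delta_0/\varepsilon_0$. Since $e^{2\varepsilon_0}-1\le7\varepsilon_0$, the first condition fails on a set of mass at most $3N\delta_0/\varepsilon_0\le3N^2\delta_0$.

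For each $\theta$, let $G=\{T:\mathsf B(\theta\mid X_T)\le e^I\mu(\theta)\}$. Since $X_T\sim P^M$, we have $\mathbb E\sum_\theta\bar q_R(\theta)\nu(G^c)\le\delta_0$. So the outputs with $\nu(G^c)>1/M$ have expected mass at most $M\delta_0$.

It remains to prove the second condition when the first holds and $\nu(G^c)\le1/M$. Put
$$
V=\sum_i\frac{(\rho_i-p)^2}{p},\qquad\phi_i=\frac{\rho_i-p}{7p},\qquad\Phi(T)=\sum_{i\in T}\phi_i .
$$
Then $|\phi_i|\le1$, $\sum_i\phi_i=0$ and $\mathbb E_\nu\Phi=V/7$. By Maclaurin's inequality and the bound $e^x\le1+x+x^2$ on $[-1,1]$,
$$
\mathbb E_T\,e^{\Phi}\le\Big(\frac1{|R|}\sum_ie^{\phi_i}\Big)^M\le e^{V/49}.
$$
On $G$, the density of $\nu$ with respect to the uniform law is $\mathsf B(\theta\mid X_T)/\bar q_R(\theta)\le e^J$. Using $x\le e^x$ on $G$ and $\Phi\le M$ on $G^c$,
$$
\frac V7-\frac V{49}-J=\mathbb E_\nu\Big[\Phi-\frac V{49}-J\Big]\le\mathbb E_T\,e^{\Phi-V/49}+M\nu(G^c)\le2 .
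$$
Thus $V\le9(J+2)$. ∎

### A.2 Deleting many samples

We use Freedman's inequality [Fre75]. If a martingale has increments bounded by $B$ and total conditional variance at most $W$, then it ends farther than $x$ from its starting value with probability at most $2\exp(-x^2/(2W+2Bx/3))$.

**Lemma 2.** Let $t\ge1$, $s\le N/2$ and $N\ge4M$. Suppose $N\ge Ct\varepsilon_0M$ and $N^2\ge CstM(J+2)$. Write $\bar q=\bar q_{[N]}$. For every fixed $R$ of size $N-s$,
$$
\mathbb E\sum_\theta\big(\bar q(\theta)+\bar q_R(\theta)\big)\,\mathbf 1\Big\{|\bar q_R(\theta)-\bar q(\theta)|>\frac{\bar q(\theta)}{20}\Big\}\le12e^{-t}+12N^3\delta_0 .
$$

*Proof.* By exchangeability, the left side is the same for all $R$ of this size. We may therefore take $R=R_s$, where $[N]=R_0\supset\dots\supset R_s$ is formed by deleting uniformly random indices one at a time.

Fix $X$ and $\theta$ with $\bar q(\theta)>0$. Other outputs contribute nothing. Put $Y_j=\bar q_{R_j}(\theta)$. By (3), $(Y_j)$ is a martingale.

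Let $\tau$ be the first $j$ at which $|Y_j/Y_0-1|>1/20$ or $\theta$ is not regular for $R_j$. Before time $\tau$ we have $Y_j\le2Y_0$, $p\le1/2$ and $|R_j|\ge N/2$. So, by (3) and regularity, the increments of $Y_{j\wedge\tau}/Y_0$ are at most $56\varepsilon_0M/N$ in absolute value. Their conditional variances are at most $576M(J+2)/N^2$.

Freedman's inequality and the hypotheses give
$$
\mathbb P\big(|Y_{s\wedge\tau}/Y_0-1|>1/20\big)\le2e^{-t}.
$$
The increment bound also gives $Y_0/2\le Y_{s\wedge\tau}\le2Y_0$.

The event in the lemma implies $\tau\le s$. By optional stopping,
$$
\mathbb E\big[(Y_0+Y_s)\mathbf 1\{\tau\le s\}\big]\le3\,\mathbb E\big[Y_\tau\mathbf 1\{\tau\le s\}\big]
\le12e^{-t}Y_0+3\sum_{j=0}^s\mathbb E\big[Y_j\mathbf 1\{\theta\text{ is not regular for }R_j\}\big].
$$
Sum over $\theta$ and average over $X$. Each $R_j$ is independent of $X$, so Lemma 1 applies to it. This gives the claim. ∎

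### A.3 Proof of Theorem 1

**Privacy guarantee.** Fix one round and its pairs $(\theta_j,y_j)$. Then $f(U)$ depends only on the users in $U$. Let $D(S)$ be the set chosen on input $S$. We have $|D(S)|\le2k$, because a set of size $2k$ leaves exactly one $U$.

Let $S,S'$ differ in user $u$. If $|D(S)|<2k$, then $D(S)\cup\{u\}$ is a valid choice for $S'$. It follows that $|D(S)|$ and $|D(S')|$ differ by at most one. There are two cases.

- Both sizes are at most $k-1$. Then some $U\in\mathcal U$ avoids $D(S)\cup D(S')\cup\{u\}$, so the candidate outputs for $S$ and $S'$ coincide. The round is a post-processing of the Laplace mechanism with parameter $\varepsilon/b$.
- Otherwise both sizes are at least $k-1$. On either input, the round returns a value with probability at most $e^{-(\varepsilon/b)(k/2-1)}\le\delta/b$.

So each round is $(\varepsilon/b,\delta/b)$-DP, and basic composition gives the claim.

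**Utility guarantee.** Replace $\varepsilon_0$ by $\max\{\varepsilon_0,1/M\}$, which preserves (1). Let $\mu$ be the reference distribution of $\mathsf A$ under $P$. Set $\kappa=\beta/200$ and $\mathsf B=(1-\kappa)\mathsf A+\kappa\mu$. This mixture is used only in the analysis.

The algorithm $\mathsf B$ is $(\varepsilon_0,\delta_0)$-DP. If $\mathsf B(\theta\mid x)>e^I\mu(\theta)$, then $\mathsf A(\theta\mid x)\ge\mathsf B(\theta\mid x)$. Hence $\mathsf B$ also has information $(I,\delta_0)$.

Take $N=nm$, $s=2km$ and $t=2k\log n+\log(24/\kappa)$. With $\Lambda=\log(nm/(\beta\delta))$, we have
$$
k=O(\Lambda^2/\varepsilon),\qquad t=O(\Lambda^3/\varepsilon),\qquad J+2=O(\Lambda(I+1)).
$$
So (1) implies the hypotheses of Lemma 2, and $N^3\delta_0\le e^{-t}$.

Apply Lemma 2 to the sample indices of each of the at most $n^{2k}$ sets $U\in\mathcal U$. Let $g(\theta)$ be the sum of the corresponding summands. Then $\mathbb E\sum_\theta g(\theta)\le\kappa$. Write $q=q_{[n]}$. The laws in Lemma 2 are $(1-\kappa)q+\kappa\mu$ and $(1-\kappa)q_U+\kappa\mu$. With $h=2(\kappa\mu+g)$, we obtain
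$$
|q_U(\theta)-q(\theta)|\le\frac{q(\theta)}{20}+h(\theta)\quad\text{for all }U\in\mathcal U\text{ and }\theta,\qquad\mathbb E\sum_\theta h(\theta)\le4\kappa .
$$

Except with probability $80\kappa$, the dataset satisfies $\sum_\theta h(\theta)\le1/20$. Fix such a dataset. Put $q^-=\min_{U\in\mathcal U}q_U$ and $q^+=\max_{U\in\mathcal U}q_U$, pointwise. Then $\sum_\theta q^-(\theta)\ge0.9$ and $\sum_\theta q^+(\theta)\le1.1$.

In one round, consider the first pair with $y_j<q^+(\theta_j)$. With probability at least $9/11$ it also satisfies $y_j<q^-(\theta_j)$. In that case $f$ is constant, $D=\emptyset$, and the test passes with probability at least $0.99$. So each round returns a value with probability at least $0.81$.

A round can return $\theta$ only if a pair $(\theta,y)$ with $y<q^+(\theta)$ occurs no later than the first pair with $y_j<q^-(\theta_j)$. By Wald's identity, the expected number of such pairs is $q^+(\theta)/\sum_{\theta'}q^-(\theta')\le q^+(\theta)/0.9$. Summing over rounds, Step 3 returns $\theta$ with probability at most
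$$
\frac{q^+(\theta)}{0.9\cdot0.81}\le2q(\theta)+2h(\theta).
$$
Step 4 is reached with probability at most $0.19^b\le\beta/2$. Finally, $\mathbb E\,q$ is the output law of $\mathsf A$ on $P^M$. Therefore
$$
\mathcal R(\mathsf A';P)\le2\mathcal R(\mathsf A;P)+8\kappa+80\kappa+\beta/2\le2\mathcal R(\mathsf A;P)+\beta .\qquad∎
$$

### A.4 Proof of Theorem 2

Let $\mathsf A$ be user-level $(1,\delta)$-DP. It is then item-level $(1,\delta)$-DP on its $nm$ samples. Fix $P$, and let $a_u$ be the conditional law of the output given $S_1,\dots,S_u$.

The law $a_{u-1}$ is the average of $a_u$ over a fresh copy of $S_u$. Hence $a_u(O)\le e\,a_{u-1}(O)+\delta$ for every $O$. For $O=\{a_u>e^2a_{u-1}\}$, this gives $a_u(O)\le a_u(O)/e+\delta$, so $a_u(O)\le2\delta$.

By a union bound, the output $\theta$ satisfies $a_n(\theta)\le e^{2n}a_0(\theta)$ except with probability $2n\delta$. Taking $\mu=a_0$ proves the first inequality.

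The second inequality is Theorem 1 with $n'$ users, $M=nm$, $I=2n$ and $\varepsilon=\varepsilon_0=1$. ∎

## Appendix B: Proofs for Section 4

We use the exponential mechanism [MT07]. Given $K$ candidates and a score of sensitivity $\Delta$, it is $\varepsilon_0$-DP. The score of its output exceeds the minimum by at most $2\Delta\log(K)/\varepsilon_0$ in expectation, and by at most $2\Delta\log(K/\beta)/\varepsilon_0$ with probability $1-\beta$.

### B.1 Proof of Theorem 3

Let $\mathsf A_0$ be a robust estimator with $M_\star$ samples, and fix its randomness. Following [AD20, AUZ23], give $\theta$ the score
$$
\min\{d_{\mathrm{Ham}}(X,X'):\mathsf A_0(X')=\theta\}.
$$
On the range of $\mathsf A_0$, this score has sensitivity $1$ and minimum $0$. Run the exponential mechanism with parameter $\varepsilon_\star$. With probability $1-\beta$, it returns $\mathsf A_0(X')$ for some $X'$ within distance $\eta_\star M_\star$ of $X$. Its risk is thus at most the robust risk of $\mathsf A_0$ plus $\beta$. Apply Corollary 1. ∎

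### B.2 Proof of Theorem 4

Run the exponential mechanism on the empirical risk of $M_\star$ samples, with parameter $\varepsilon_\star$. By symmetrization, its expected excess risk is at most
$$
2\,\mathrm{Rad}_{M_\star}(P)+\frac{2\log K}{\varepsilon_\star M_\star}.
$$
Apply Corollary 1 with $\beta=1/(2nm)$, and then (2). ∎

### B.3 Proof of Theorem 5

**Lemma 3.** Let $\delta\le\varepsilon/\sqrt d$ and $\sigma>0$. Let $\hat\theta$ be user-level $(\varepsilon,\delta)$-DP with $\|\hat\theta\|\le1$. There is $w$ with $\|w\|\le1/2$ such that, on samples from $\mathsf N(w,\sigma^2I_d)$,
$$
\mathbb E\big[0.9\|w\|-\langle\hat\theta,w\rangle\big]\ge\frac{\min\{1,\rho\}}{80},\qquad\rho=\max\left\{\sigma\sqrt{\frac d{nm}},\ \frac{\sigma d}{4n\sqrt m\varepsilon}\right\}.
$$

*Proof.* Let $s=\min\{1,\rho\}/20$ and draw $w\sim\mathsf N(0,(s^2/d)I_d)$. Let $\bar Z_u$ be the sample mean of user $u$, and put $\xi_u=\sqrt m(\bar Z_u-w)/\sigma$. These are independent standard Gaussian vectors. Gaussian integration by parts in $w$ gives
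$$
\mathbb E\langle\hat\theta,w\rangle=\frac{s^2\sqrt m}{d\sigma}\sum_u\mathbb E\langle\hat\theta,\xi_u\rangle .
$$
The sum is at most $\mathbb E\|\sum_u\xi_u\|\le\sqrt{nd}$.

For a second bound, let $\hat\theta'$ be the output when user $u$ is resampled. The variable $\langle\hat\theta',\xi_u\rangle$ has mean zero and expected absolute value at most $1$. Given the data, both $\langle\hat\theta,\xi_u\rangle$ and $\langle\hat\theta',\xi_u\rangle$ are bounded by $\|\xi_u\|$ in absolute value. Integrating the DP inequality over their upper and lower tails gives
$$
\mathbb E\langle\hat\theta,\xi_u\rangle\le e^\varepsilon-1+2\delta\sqrt d\le4\varepsilon .
$$
Together, the two bounds give $\mathbb E\langle\hat\theta,w\rangle\le s^2/\rho$.

Since $\mathbb E\|w\|^2=s^2$ and $\mathbb E\|w\|^4\le3s^4$, Hölder's inequality gives $0.9\,\mathbb E\|w\|\ge s/2$. The event $\|w\|>1/2$ contributes at most $4s^2$ to $\mathbb E[0.9\|w\|-\langle\hat\theta,w\rangle]$. Its complement therefore contributes at least $s/2-s^2/\rho-4s^2\ge s/4$. ∎

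To prove Theorem 5, let $\Theta$ be a $0.4$-net of the unit sphere of size at most $6^d$. Then $\max_{\theta\in\Theta}\langle\theta,w\rangle\ge0.9\|w\|$ for all $w$. Take $\sigma^2=v/d$ and $\mathcal P=\{\mathsf N(w,\sigma^2I_d):\|w\|\le1/2\}$. Let $\ell(\theta;z)=1-\Psi(\langle\theta,z\rangle)$, where $\Psi$ is the standard normal distribution function.

Since $\Psi$ is $0.4$-Lipschitz, the contraction inequality gives
$$
\mathrm{Rad}_M(P)\le0.4\sqrt{(v+1/4)/M}\le\sqrt{v/M}.
$$
The risk is $1-\Psi(\langle\theta,w\rangle/\sqrt{1+\sigma^2})$, and $\Psi'$ is bounded below on $[-1/2,1/2]$. So the excess risk of $\hat\theta$ is at least $c(0.9\|w\|-\langle\hat\theta,w\rangle)$. Lemma 3 concludes the proof. ∎

## Appendix C: Proofs for Section 5

### C.1 Answering adaptive queries

The next lemma combines description-length arguments [DFH+15] with mistake-driven updates [HR10]. Separating the cost of adaptivity from the statistical error is the subject of recent work [GLL+26]. We need only a weak form of this separation, and we claim no priority for it.

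**Lemma 4.** There is an item-level $\varepsilon_0$-DP mechanism with $M$ samples that answers $Q$ adaptively chosen queries $\phi:\mathcal Z\to[-1,1]$. If the analyst's side information is independent of these samples, then with probability $1-\beta$ every answer is within
$$
\mathrm{polylog}(M/\beta)\left(\frac1{\sqrt M}+\frac Q{\varepsilon_0M}\right)
$$
of $\mathbb E_P\phi$.

*Proof.* Put $L=\lceil\log_2M\rceil$ and $\lambda=C\log(M/\beta)$. Split the sample into blocks $S_0,\dots,S_L,S_*$ of size $N=\lfloor M/(L+2)\rfloor$. Write $S_j[\phi]$ for an empirical mean and $P[\phi]$ for the true mean. Set
$$
\gamma=C\left(\sqrt{\frac\lambda N}+\frac{\lambda LQ}{\varepsilon_0N}\right),\qquad J_0=\left\lfloor\min\left\{Q,\frac1\gamma\right\}\right\rfloor,\qquad J_j=\left\lceil\frac{J_0}{2^j}\right\rceil .
$$
We may assume $N\ge1$ and $\gamma\le1$, since the claim is otherwise trivial. Then $Q\le M$ and $J_{L-1}\le2$. Let $B_0=Q$, and let $B_j=J_j$ for $j\ge1$. The choice of $\gamma$ ensures
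$$
32\lambda QJ_0\le N,\qquad64\lambda B_j\le N\gamma^2J_j .\tag{4}
$$

**The mechanism.** Each level $j<L$ keeps a function $F_j:\mathcal Z\to\mathbb R$, initially zero. On a query $\phi$, each level in turn computes
$$
y=S_j[\phi]-S_{j+1}[\phi]-S_*[F_j\phi]+\text{noise}.
$$
If $|y|>2\gamma$, the level makes the update $F_j\leftarrow F_j+\gamma\,\mathrm{sign}(y)\phi$ and repeats the test with fresh noise. If level $j$ reaches $J_j$ updates in total, the mechanism aborts and answers $0$ from then on. Once all levels have $|y|\le2\gamma$, the mechanism computes
$$
S_0[\phi]-\sum_{j<L}S_*[F_j\phi]+\text{noise}.
$$
It answers with the nearest multiple of $\gamma$ in $[-1,1]$. All noise terms are independent $\mathrm{Lap}(6QL/(\varepsilon_0N))$ variables.

**Privacy guarantee.** We always have $|F_j|\le J_j\gamma\le1$. There are at most $2QL$ tests, each of sensitivity $2/N$. There are $Q$ answers, each of sensitivity $2L/N$. Basic composition gives $\varepsilon_0$-DP.

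**Utility guarantee.** Except with probability $\beta/2$, all noise terms are at most $\gamma$ in absolute value. Fix such a noise sequence, and fix the analyst's side information and randomness. Define
$$
\Xi_j(F)=S_j[F]-S_{j+1}[F]-\tfrac12S_*[F^2].
$$
At an update of level $j$, the noiseless test statistic times $\mathrm{sign}(y)$ is at least $\gamma$. So the update increases $\Xi_j(F_j)$ by at least $\gamma^2-\gamma^2/2$. An abort at level $j$ therefore requires $\Xi_j(F_j)\ge J_j\gamma^2/2$.

We show that this is unlikely. Call the list of query indices and signs of a level's updates its *log*. Level $j$ has at most $(2Q+1)^{J_j}$ possible logs.

First, $F_j$ is determined by the answers and the log of level $j$. It thus lies in a fixed family of at most $e^{\lambda Q}$ functions, each bounded by $J_j\gamma$. By the multiplicative Chernoff bound, a union bound and (4), except with probability $e^{-\lambda}$,
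$$
P[F_j^2]\le2S_*[F_j^2]+\frac{16\lambda QJ_j^2\gamma^2}{N}\le2S_*[F_j^2]+\frac{J_j\gamma^2}2 .\tag{5}
$$

Second, condition on all blocks other than $S_j$ and $S_{j+1}$. These two blocks affect the run only through the logs of those levels among $j-1,j,j+1$ that exist, and through the answers if $j=0$. Since $J_{j-1}\le2J_j$, the function $F_j$ lies in a family of at most $e^{\lambda B_j}$ functions that does not depend on $S_j$ or $S_{j+1}$.

For a fixed $F$ with $|F|\le1$ and independent $Z,Z'\sim P$, we have $\mathbb E\,e^{(F(Z)-F(Z'))/8}\le e^{P[F^2]/32}$. By Markov's inequality, a union bound and (4), except with probability $e^{-\lambda}$,
$$
S_j[F_j]-S_{j+1}[F_j]\le\frac{P[F_j^2]}4+\frac{16\lambda B_j}N\le\frac{P[F_j^2]}4+\frac{J_j\gamma^2}4 .\tag{6}
$$
Together, (5) and (6) give $\Xi_j(F_j)\le3J_j\gamma^2/8$. So no level aborts.

Summing the final tests of all levels shows that each answer is within $(3L+2)\gamma$ of $S_L[\phi]$. Given the other blocks, $S_L$ affects the run only through the log of level $L-1$. All queries then lie in a family of size at most $Q(2Q+1)^2$ that does not depend on $S_L$. By Hoeffding's inequality, $|S_L[\phi]-P[\phi]|\le\gamma$ for all of them, except with probability $e^{-\lambda}$.

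The total failure probability is at most $\beta/2+(2L+1)e^{-\lambda}\le\beta$. ∎

To estimate vectors we use Kashin's representation (see [LV10]). There is a matrix $W\in\mathbb R^{d\times2d}$ with operator norm at most $1$ such that every $x$ in the unit ball equals $Wa(x)$ for some $a(x)$ with $\|a(x)\|_\infty\le C/\sqrt d$. So $2d$ scalar queries with error $\alpha$, applied to the rescaled coordinates of $a(\nabla\ell(\theta;z))$, estimate $\nabla\mathcal L(\theta;P)$ to Euclidean error $O(\alpha)$.

### C.2 Proof of Proposition 1

We may assume that $M\ge d^2$ and that $M$ exceeds a large constant. Write $\mathcal L=\mathcal L(\cdot;P)$. Let $\mathcal N$ be an $M^{-2}$-net of $\Theta$ of size at most $(3M^2)^d$. Put $H=\lceil Cd\log M\rceil$ and $r=H^{-1/2}$. Split the sample into three parts of equal size. Each event used below fails with probability $O(1/M)$, which adds $O(1/M)$ to the expected error.

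**Gradient estimates.** We use the first part to estimate $\nabla\mathcal L$ at adaptively chosen points $\theta_0,\dots,\theta_H$. By Lemma 4 with $Q=2d(H+1)$, the estimates satisfy $\|g_i-\nabla\mathcal L(\theta_i)\|\le\alpha$. We may choose $\alpha$ so that
$$
\frac1{\sqrt M}+\frac{H^2}{\varepsilon_0M}\le\alpha=\tilde O\left(\frac1{\sqrt M}+\frac{d^2}{\varepsilon_0M}\right).
$$

**Starting point.** After subtracting its value at a fixed point of $\Theta$, the loss lies in $[-1,1]$. Choose $\theta_0\in\mathcal N$ by the exponential mechanism on the empirical risk of the second part. Hoeffding's inequality over $\mathcal N$ gives
$$
\mathcal L(\theta_0)-\min_\Theta\mathcal L\le C\left(\sqrt{\frac HM}+\frac H{\varepsilon_0M}\right)\le C\sqrt H\,\alpha .\tag{7}
$$

**One step.** Let $a=C_1\alpha$ for a large constant $C_1$. Given $\theta_i$, the candidates are the points $\theta\in\mathcal N$ with $\|\theta-\theta_i\|\le2r$. Define
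$$
\psi(\theta)=\min\left\{\|\mathsf G(\theta)\|-a,\ \ \frac{\mathcal L(\theta)-\mathcal L(\theta_i)}r+a\right\}.
$$

Some candidate has $\psi\le4/M$. To see this, let $\bar\theta$ minimize $\mathcal L(\theta)+a\|\theta-\theta_i\|$ over the points of $\Theta$ within distance $r$ of $\theta_i$.

- If $\|\bar\theta-\theta_i\|=r$, then $\mathcal L(\bar\theta)-\mathcal L(\theta_i)\le-ar$.
- Otherwise, first-order optimality gives $\bar\theta=\Pi_\Theta(\bar\theta-\nabla\mathcal L(\bar\theta)-e)$ for some $e$ with $\|e\|\le a$. Hence $\|\mathsf G(\bar\theta)\|\le a$.

In both cases $\psi(\bar\theta)\le0$. Rounding $\bar\theta$ to $\mathcal N$ increases $\psi$ by at most $(3+1/r)M^{-2}\le4/M$.

We estimate $\psi$ using the third part, whose empirical mean we denote by $S[\cdot]$. Let $\hat\psi$ be obtained from $\psi$ by replacing $\nabla\mathcal L(\theta)$ with
$$
g_i+S[\nabla\ell(\theta;\cdot)-\nabla\ell(\theta_i;\cdot)],
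$$
and replacing $\mathcal L(\theta)-\mathcal L(\theta_i)$ with
$$
\langle g_i,\theta-\theta_i\rangle+S\big[\ell(\theta;\cdot)-\ell(\theta_i;\cdot)-\langle\nabla\ell(\theta_i;\cdot),\theta-\theta_i\rangle\big].
$$
By smoothness, the averaged quantities are bounded by $2r$ and $2r^2$, respectively. Apply the vector and scalar Hoeffding inequalities to all pairs of net points at distance at most $2r$. For all steps and all candidates, this gives
$$
|\hat\psi-\psi|\le2\alpha+Cr\sqrt{H/M}=O(\alpha).
$$

Given $\theta_i$ and $g_i$, the score $\hat\psi$ has sensitivity $O(r/M)$. Choose $\theta_{i+1}$ by the exponential mechanism with parameter $\varepsilon_0/H$. Its error is $O(rH^2/(\varepsilon_0M))=O(\alpha)$. Hence $\psi(\theta_{i+1})=O(\alpha)$, with a constant independent of $C_1$. For large $C_1$ we get $\psi(\theta_{i+1})\le a/2$, which means
$$
\|\mathsf G(\theta_{i+1})\|\le\frac{3a}2\qquad\text{or}\qquad\mathcal L(\theta_{i+1})\le\mathcal L(\theta_i)-\frac{ar}2 .
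$$

**Conclusion.** If the second alternative held in all $H$ steps, the total decrease would be at least $C_1\sqrt H\alpha/2$. For large $C_1$ this contradicts (7). So some iterate has $\|\mathsf G\|\le3a/2$. Return the iterate that minimizes $\|\theta_i-\Pi_\Theta(\theta_i-g_i)\|$. It lies in $\mathcal N$, and its gradient mapping has norm at most $3a/2+2\alpha$.

The three parts are disjoint, and the total privacy budget spent on each is $\varepsilon_0$. So the algorithm is $\varepsilon_0$-DP. ∎

### C.3 Proof of Theorem 7

Let $\Theta$ be the ball of radius $1/2$, and let $\pi$ be the projection onto the unit ball. Take $\ell(\theta;z)=-\langle\theta,\pi(z)\rangle$ and $Z\sim\mathsf N(w,I_d/(8d))$, with $\|w\|\le1/2$.

By symmetry, $\mathbb E\,\pi(Z)=\zeta w$ for a scalar $\zeta$. The Jacobian of $\pi$ is positive semidefinite, and it is the identity inside the unit ball. By Markov's inequality, $Z$ lies inside that ball with probability at least $1/2$ for every mean of norm at most $1/2$. Integrating along the segment from $0$ to $w$ gives $\zeta\ge1/2$. The excess risk of $\hat\theta$ is therefore at least
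$$
\tfrac14\big(\|w\|-\langle2\hat\theta,w\rangle\big).
$$

Let $\theta^*$ be the minimizer and put $\theta^+=\hat\theta-\mathsf G(\hat\theta)$. The optimality condition of the projection gives
$$
\langle\nabla\mathcal L,\theta^+-\theta^*\rangle\le\langle\mathsf G(\hat\theta),\theta^+-\theta^*\rangle\le\|\mathsf G(\hat\theta)\|.
$$
Also $\langle\nabla\mathcal L,\hat\theta-\theta^+\rangle\le\|\mathsf G(\hat\theta)\|$. So the excess risk is at most $2\|\mathsf G(\hat\theta)\|$. Applying Lemma 3 to $2\hat\theta$, with $\sigma^2=1/(8d)$, proves the theorem. ∎
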